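\documentclass[10pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\st}{\operatorname{st}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Converse to the Bochner Theorem for Cellular Sheaves:\\ Positive Forman Curvature and Property (T)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sheaves with invertible restriction maps can be given positive Forman Ricci curvature, up to multiplicity and the choice of the complex. A representation $\rho$ of a finitely presented group $\Gamma$ has a multiple that is the holonomy of a positively curved sheaf if and only if $H^1(\Gamma;\rho\otimes\pi)=0$ for every orthogonal representation $\pi$. The complex can then be taken to triangulate any closed PL manifold of dimension at least five with fundamental group $\Gamma$. In particular, the fundamental groups of finite matrix-weighted complexes of positive curvature are exactly the finitely presented groups with Kazhdan's property (T), whereas scalar weights give only finite groups. It follows that Myers' theorem fails for sheaf curvature, and that aspherical manifolds and bounded-degree expanders can be positively curved.
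\end{abstract}

\section{Introduction}

A Bochner argument deduces the vanishing of a cohomology group from an inequality that can be checked one point at a time. Forman carried this argument to cell complexes~\cite{Forman}, and Guadagnuolo, Borgi, Thanou and Li\`o have recently carried it to cellular sheaves~\cite{GBTL}. Their \emph{sheaf Forman Ricci curvature} is a symmetric matrix on each edge, computed from the neighbouring restriction maps. When it is positive definite everywhere, the first cohomology vanishes. They observe that its sign can change under an isomorphism of sheaves, and that it is independent of the sign of the scalar curvature. This leaves a basic question: which sheaves, on which spaces, can be given positive curvature?

In the classical settings, positive curvature says much more than the vanishing of cohomology. By Myers' theorem, and by Forman's combinatorial version of it, it forces the fundamental group to be finite. One might expect a similar restriction for sheaves, at least for those isomorphic to a constant sheaf.

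We show instead that, for sheaves, the Bochner theorem has a converse. Positive curvature forces the first cohomology to vanish after twisting by any orthogonal representation of the fundamental group. We prove that this is the \emph{only} obstruction. A sheaf with invertible restriction maps and this vanishing property has a multiple that is positively curved on a suitable complex with the same fundamental group. On a closed PL manifold of dimension at least five, it suffices to change the triangulation.

For the constant sheaf the vanishing property is Kazhdan's property (T), so we obtain a characterization of property (T) by curvature. A finitely presented group has property (T) exactly when it is the fundamental group of a finite complex with positive definite matrix weights and positive Forman Ricci curvature. Passing from scalar to matrix weights thus enlarges the class of groups from finite groups to Kazhdan groups.

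The proof uses a feature of the matrix absolute value that appears in the curvature. Next to a large positive block, the absolute value is linear to first order. Cross terms that a scalar theory must pay for in full can then be moved from edge to edge and cancelled. We write the spectral gap as a sum of squares of short range, and replace each edge by a large simplex of curvature zero. Overlapping these simplices allows the cross terms to be moved until the squares reappear as curvature. A degeneration argument then makes the restriction maps invertible.

\subsection{Related work}

The curvature we study, and the vanishing theorem that we reverse, are from~\cite[Section 3 and Proposition 5.1]{GBTL}, which builds on the sheaf Laplacians of~\cite{HG}. For scalar weights, Jost and M\"unch~\cite{JM} relate Forman curvature to Ollivier curvature and prove diameter bounds. Nonnegative Ollivier curvature is itself very restrictive. In bounded degree it excludes expanders~\cite{Salez} and implies polynomial growth~\cite{growth}, and for Cayley graphs it then forces the group to be virtually abelian~\cite{BB}. Our results show that positive sheaf curvature is compatible with both expansion and exponential growth.

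Local criteria for property (T) go back to Garland~\cite{Garland}, Ballmann and \'Swi\k{a}tkowski~\cite{BS} and \.Zuk~\cite{Zuk}, with weighted versions in~\cite{Opp}. These are sufficient conditions. Ozawa~\cite{Ozawa} gave a necessary and sufficient one, a sum of squares identity in the group ring, and Bader and Nowak~\cite{BN} extended it to Hodge Laplacians. Their squares have no a priori bound on their range. The first step of our proof is their argument with twisted coefficients, and our contribution is to turn such an identity into an inequality on each single edge.

Several tools are borrowed. Lemmas~\ref{lem:degen} and~\ref{lem:tame} are a sheaf form of the Witten deformation in discrete Morse theory~\cite{Witten}. Making an operator local with auxiliary variables and large penalties is familiar from Hamiltonian complexity~\cite{KKR}. The points in Section~\ref{sec:flat} are Stieltjes' electrostatic equilibrium~\cite[Section 6.7]{Szego}. The passage to manifolds uses a method of Adiprasito and Pat\'akov\'a~\cite{AP}.

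\subsection{Organization of the paper}

Section~\ref{sec:background} contains definitions and two elementary lemmas. Section~\ref{sec:main} states the theorem, proves its easy direction and derives the consequences. Sections~\ref{sec:local}, \ref{sec:fold} and~\ref{sec:unfold} carry out the three stages of the construction, and Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{sec:proofs} proves two matrix lemmas and the statement on manifolds.

\section{Background}\label{sec:background}

\subsection{Cellular sheaves and their curvature}

Complexes are simplicial and, apart from universal covers, finite. A cellular sheaf $\F$ on $X$ consists of finite-dimensional real vector spaces $\F(\sigma)$ and restriction maps $\F(\sigma)\to\F(\tau)$ for $\sigma\subseteq\tau$, compatible with composition. We let the dimension of the stalks vary, and it may be zero.

A \emph{metric} on $\F$ is an inner product on each stalk. Written in orthonormal bases, a sheaf with a metric is a presentation in the sense of~\cite[Remark 5.1]{GBTL}. A metric determines the adjoint $\delta^*$ of the coboundary and the Hodge Laplacian $H=\delta\delta^*+\delta^*\delta$ on $C^1(X;\F)$, whose blocks are indexed by edges.

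\begin{definition}[Curvature and positivity]
With $|A|:=\sqrt{AA^\top}$, the curvature of an edge $e$ is~\cite{GBTL}:
\begin{equation}
\Ric_\F(e):=H_{ee}-\sum_{e'\neq e}|H_{ee'}|.
\end{equation}
We write $\Ric_\F\succ0$ if this matrix is positive definite on every nonzero edge stalk. We call $\F$ \emph{positive} if it has a metric with $\Ric_\F\succ0$.
\end{definition}

Positivity is invariant under isomorphism and depends only on the $2$-skeleton. It is preserved by direct sums and by extension by zero to a larger complex.

A simplicial map $\varphi:Y\to Z$ is \emph{nondegenerate} if it is injective on each simplex. The pushforward of a sheaf $\G$ is then $(\varphi_*\G)(\tau):=\bigoplus_{\varphi(\tau')=\tau}\G(\tau')$. It has the same cochain complex as $\G$, with the coordinates grouped into larger blocks.

\subsection{Local systems and property (T)}

A \emph{local system} is a sheaf with invertible restriction maps. On a connected complex with fundamental group $\Gamma$ it is determined up to isomorphism by its holonomy $\rho:\Gamma\to GL_d(\R)$, and its first cohomology is $H^1(\Gamma;\rho)$. A metric on the constant sheaf $\R^m$ is a positive definite matrix $G_\sigma$ for each simplex. We call this a \emph{matrix-weighted complex}. In orthonormal bases its restriction maps are $G_\tau^{1/2}G_\sigma^{-1/2}$.

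An orthogonal representation $\pi$ of $\Gamma$ acts on a real Hilbert space, possibly of infinite dimension. It defines a local system of Hilbert spaces with isometric restriction maps. By the Delorme--Guichardet theorem, a finitely generated group has property (T) if and only if $H^1(\Gamma;\pi)=0$ for all such $\pi$~\cite[Theorem 2.12.4]{BHV}.

\subsection{Filtrations and tame extensions}

If a set $S$ of simplices is a difference of two subcomplexes, $\F_S$ denotes the sheaf equal to $\F$ on $S$ and to zero elsewhere. For a sheaf $\F$ on $Y$ and a subcomplex $X$, the sheaf $\F_{Y\setminus X}$ is a subsheaf with quotient $\F_X$.

\begin{lemma}[Degeneration]\label{lem:degen}
Let $\G$ have a finite filtration by subsheaves. If the direct sum of the successive quotients is positive, then $\G$ is positive.
\end{lemma}
\begin{proof}
Split each stalk according to the filtration. The restriction maps become block triangular, and their diagonal parts are the restriction maps of the direct sum. Rescaling the summands of all stalks by successive powers of one parameter gives sheaves isomorphic to $\G$ in which the other blocks tend to zero. Fix inner products for which the direct sum has positive curvature. The claim follows because curvature is continuous in the restriction maps.
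\end{proof}

The individual quotients need not be positive here, since the metric on their sum may mix them.

\begin{definition}[Tame extension]
A complex $Y$ is a \emph{tame extension} of $X$ if it is obtained from $X$ through a sequence of complexes, each step adding a vertex with an edge containing it, or an edge with a triangle containing it, or one simplex of dimension at least $2$.
\end{definition}

Attaching a cone over a nonempty connected subcomplex is a tame extension. Indeed, add the apex with any one of its edges, and then add its other edges along a spanning tree of the base.

\begin{lemma}\label{lem:tame}
If $\F$ is a local system on a tame extension $Y$ of $X$, then $\F_{Y\setminus X}$ is positive.
\end{lemma}
\begin{proof}
The steps filter $\F_{Y\setminus X}$. Each quotient has at most one nonzero edge stalk, where its curvature is $AA^\top$ or $A^\top A$ for an invertible restriction map $A$. Apply Lemma~\ref{lem:degen}.
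\end{proof}

\section{The Converse Bochner Theorem}\label{sec:main}

\begin{theorem}[Converse Bochner theorem]\label{thm:main}
Let $\Gamma$ be a finitely presented group and let $\rho:\Gamma\to GL_d(\R)$ be a representation. The following are equivalent.
\begin{enumerate}
\item[(a)] $H^1(\Gamma;\rho\otimes\pi)=0$ for every orthogonal representation $\pi$.
\item[(b)] For some $m\geq1$, some finite connected complex with fundamental group $\Gamma$ carries a sheaf $\F$ with invertible restriction maps, holonomy $\rho^{\oplus m}$ and $\Ric_\F\succ0$.
\item[(c)] For some $m\geq1$, every closed connected PL manifold of dimension at least $5$ with fundamental group $\Gamma$ has a triangulation carrying such a sheaf.
\end{enumerate}
\end{theorem}

Every finitely presented group is the fundamental group of a closed $5$-manifold, so (c) implies (b). The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are completed in Section~\ref{sec:unfold}.

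\begin{proof}[Proof that (b) implies (a)]
Let $H^\pi$ be the Hodge Laplacian of $\F\otimes\pi$. Its blocks are $H_{ee}\otimes I$ and $H_{ee'}\otimes O_{ee'}$ with $O_{ee'}$ an isometry, because the transports of $\pi$ through a common vertex and through a common triangle agree. As in~\cite[Proposition 3.1]{GBTL}, the singular value decomposition of $A=H_{ee'}$ gives:
\[
\begin{pmatrix}|A|\otimes I&A\otimes O_{ee'}\\ A^\top\otimes O_{ee'}^*&|A^\top|\otimes I\end{pmatrix}\succeq0 .
\]
Summing over pairs of edges yields $H^\pi\succeq\Ric_\F\otimes I$, so $H^\pi$ is invertible. Write a cocycle as $c=H^\pi b$. The cochain $c-\delta\delta^*b=\delta^*\delta b$ is killed by both $\delta$ and $\delta^*$, so it is zero and $c$ is a coboundary. Thus $H^1(\Gamma;\rho\otimes\pi)^{\oplus m}=0$.
\end{proof}

\subsection{Property (T) and Myers' theorem}

Taking $\rho$ trivial gives the following.

\begin{corollary}[Property (T) as positive curvature]\label{cor:T}
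A finitely presented group has property (T) if and only if it is the fundamental group of a finite connected matrix-weighted complex with $\Ric\succ0$. A closed connected PL manifold of dimension at least $5$ has a matrix-weighted triangulation with $\Ric\succ0$ if and only if its fundamental group has property (T).
\end{corollary}

For example, this applies to the quotient of $SL_3(\R)/SO(3)$ by a torsion-free cocompact lattice, which is a closed aspherical $5$-manifold of nonpositive sectional curvature.

\begin{remark}[The multiplicity is necessary]
With scalar weights, positive curvature makes the Laplacian of the universal cover uniformly diagonally dominant, hence invertible on bounded cochains. Apply the last part of the proof above to the coboundary of a distance function. It shows that this function is bounded, so $\Gamma$ is finite. This is the combinatorial Myers theorem~\cite{Forman,JM}. For infinite $\Gamma$ the weights in Corollary~\ref{cor:T} therefore cannot all commute.
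\end{remark}

\begin{corollary}[Positively curved expanders]
There is an infinite family of matrix-weighted complexes, with weights taken from one finite set of matrices and $\Ric\succeq\kappa I$ for one $\kappa>0$, whose $1$-skeleta are expanders of bounded degree.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:T} to $SL_3(\mathbb Z)$ and lift the weights to the congruence covers. Lifting does not change the curvature, and these covers are expanders by property (T)~\cite[Section 6.1]{BHV}.
\end{proof}

\subsection{Nontrivial holonomy and fibering}

A group \emph{virtually fibers} if a subgroup of finite index maps onto $\mathbb Z$ with finitely generated kernel. Kielak proved that an infinite, finitely generated, virtually RFRS (residually finite rationally solvable) group virtually fibers if and only if its first $L^2$-Betti number vanishes~\cite{Kielak}.

\begin{corollary}[Fibering]
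Let $\Gamma$ be infinite and finitely presented. If $\Gamma$ virtually fibers, then some complex with fundamental group $\Gamma$ carries a nonzero positive local system. The converse holds when $\Gamma$ is virtually RFRS.
\end{corollary}
\begin{proof}
Let $\Gamma'=\Gamma_0\rtimes\langle s\rangle$ have finite index, with $\Gamma_0$ generated by $g_1,\dots,g_k$, and let $L\geq1$ bound the word lengths of the $sg_is^{-1}$. Let $\chi$ be the character trivial on $\Gamma_0$ with $\chi(s)=2L$. A cocycle $b$ with values in $\chi\otimes\pi$ can be changed by a coboundary so that $b(s)=0$, since $2L\pi(s)-I$ is invertible. Then $2L\|b(g_i)\|=\|b(sg_is^{-1})\|\leq L\max_j\|b(g_j)\|$, so $b=0$. By Shapiro's lemma the representation of $\Gamma$ induced from $\chi$ satisfies (a).

Conversely, (a) with $\pi=\ell^2\Gamma$ shows that the first $L^2$-Betti number twisted by $\rho$ is zero. For residually finite groups this number is $d$ times the untwisted one~\cite[Theorem 1.1]{BJ}, so Kielak's theorem applies.
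\end{proof}

\section{Local Sums of Squares}\label{sec:local}

From now on we assume (a). Fix a connected complex $X$ with fundamental group $\Gamma$, subdivided so finely that every closed edge path of length at most $24$ is null-homotopic. We write $\F$ for the local system with holonomy $\rho$, on $X$ or on any larger complex with the same fundamental group.

A \emph{placement} of a complex containing $X$ is a map $p$ from its vertices to those of $X$ which is the identity on $X$. A set of edges is \emph{local} if their endpoints are placed at pairwise graph distance at most $4$.

\begin{proposition}[Localization]\label{prop:local}
There are a complex $X_1$ that deformation retracts onto $X$, a placement for which the edges of each simplex of $X_1$ form a local set, and a metric on $\F$ over $X_1$, such that:
\begin{equation}\label{eq:sos}
H=\varepsilon I+\sum_i\xi_i\xi_i^\top .
\end{equation}
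Here $\varepsilon>0$, the sum is finite, and each $\xi_i$ is supported on a local set of edges.
\end{proposition}

\begin{proof}
\emph{Step 1: squares of unrestricted range.}
Choose any metric on $\F$ over $X$, with orthonormal bases, and lift them to the universal cover $\widetilde X$. Let $\mathcal E$ be the span of the coordinate functionals on $1$-cochains of $\widetilde X$. We compute with quadratic expressions in these coordinates modulo translation, that is, in $(\operatorname{Sym}^2\mathcal E)_\Gamma$. The orbits of monomials are a basis of this space. Evaluation on lifted cochains turns each expression into a quadratic form on $C^1(X;\F)$.

Let $N_0$ be the sum of the squares of the coordinates of $c$, and $Q_0$ that of the coordinates of $\delta c$ and $\delta^*c$, taking one from each orbit. We claim that for some $\varepsilon_0>0$ and finitely many $\zeta_i\in\mathcal E$:
\begin{equation}\label{eq:ozawa}
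Q_0=\varepsilon_0N_0+\sum_i\zeta_i^2 .
\end{equation}
For any two coordinates $\xi,\xi'$, the expressions $N_0\pm\xi\xi'$ are sums of squares. Hence $N_0$ lies in the algebraic interior of the cone of sums of squares. If the claim fails, $Q_0$ does not lie in this interior. The Hahn--Banach theorem then gives a nonzero linear functional $\omega$, nonnegative on squares, with $\omega(Q_0)\leq0$.

Completing $\mathcal E$ in the invariant semidefinite form $\omega(\xi\xi')$ gives an orthogonal representation $\pi$. The equivariant map from $\mathcal E$ to its completion is a nonzero cochain $c\in C^1(X;\F\otimes\pi)$, with $\|\delta c\|^2+\|\delta^*c\|^2=\omega(Q_0)\leq0$. So $c$ is a nonzero cocycle orthogonal to all coboundaries, contradicting (a).

\emph{Step 2: copies of the edges.}
Choose vertices $y_i$ and $R\geq1$ such that $\zeta_i$ is supported in the ball of radius $R$ about $y_i$. Orient the edges invariantly, and perform the following construction equivariantly for every edge $e=uv$ of $\widetilde X$.

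Take the graph induced on the ball of radius $2R$ about $u$, and a spanning tree of it. Every edge outside the tree closes a cycle. Attach along this cycle a triangulated disc whose boundary is a full subcomplex, chosen so that the inclusion of the cycle extends to a simplicial map from the disc to $\widetilde X$. This is possible because $\widetilde X$ is simply connected. We obtain a complex $C_e$ and a simplicial map $q:C_e\to\widetilde X$. Each disc collapses from its non-tree edge onto the rest of its boundary, so $C_e$ collapses to $u$.

Let $L_e$ be the contractible complex whose simplices are the nonempty subsets of $\{0,1\}\times\tau$, for $\tau\in C_e$. Glue it to $\widetilde X$ by identifying $\{0,1\}\times\{u\}$ with $e$, and place its other vertices by $p(i,y):=q(y)$. The quotient of the resulting complex by $\Gamma$ is $X_1$.

We continue to work on the cover, measuring locality in $\widetilde X$. Local sets project to local sets. Every simplex is placed with diameter at most $2$, so two adjacent edges form a local set. Identify all stalks on $L_e$ with $\F(e)$ by parallel transport. For a coordinate $\xi$ on $e$ and a vertex $y\in C_e$, let $\xi^y$ be the same coordinate on the edge $\{0,1\}\times\{y\}$. The endpoints of that edge are placed within distance $1$ of $q(y)$.

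\emph{Step 3: a penalized inequality.}
Write $A\ll A'$ if $A'-A$ is a sum of squares of functionals with local support. Let $N$ be the sum of the squares of all coordinates, old and new, one from each orbit. Then:
\begin{equation}\label{eq:unit}
\pm\xi\xi'\ll N\quad\text{for any two coordinates on a local set of edges.}
\end{equation}
The vertex--edge pairs in the collapse of $C_e$ give a spanning tree $T_e$ rooted at $u$. Let $\Pi$ be the sum of the squares of the coordinates of $c$ on the trees $\{i\}\times T_e$, and of $\delta c$ on the triangles of the $L_e$, again one from each orbit.

Call a functional $\nu$ with local support \emph{null} if $\nu^2\ll C\Pi$ for some $C$. A sum of null functionals is null if the union of their supports is local. Running the collapse of $C_e$ backwards therefore shows that the coordinates on all edges of $\{i\}\times C_e$ are null. For adjacent $y,y'\in C_e$, it follows that corresponding coordinates on the four edges from $\{0\}\times\{y,y'\}$ to $\{1\}\times\{y,y'\}$ differ by null functionals.

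Write $A\equiv A'$ if for every $\eta>0$ there is $C$ with $\pm(A-A')\ll\eta N+C\Pi$. This is congruence modulo a linear subspace. If $\nu$ is null and the supports of $\nu$ and $\xi$ have local union, then $\nu\xi\equiv0$, since $\pm2\nu\xi\ll\eta\xi^2+\eta^{-1}\nu^2$. In particular the square of each new coordinate is congruent to zero or to the square of an old one. Hence, for some $C_0>0$:
\begin{equation}\label{eq:N}
N\equiv A\quad\text{with}\quad A\ll C_0N_0 .
\end{equation}

Now let $\xi,\xi'$ be coordinates on edges $e,e'$ of $\widetilde X$ lying in the ball of radius $R$ about a vertex $y$. The class of $\xi^y\xi'^y$ does not depend on $y$. Indeed, two choices of $y$ are joined by a path of length at most $2R$, which lies in the balls used for both $C_e$ and $C_{e'}$. Along a step $yz$ of this path:
\[
\xi^y\xi'^y-\xi^z\xi'^z=(\xi^y-\xi^z)\xi'^y+\xi^z(\xi'^y-\xi'^z)\equiv0 .
\]
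So $\xi\xi'\mapsto\xi^y\xi'^y$ defines a linear map from the span of these monomials to congruence classes. If $e$ and $e'$ share the vertex $y$, then $\xi^y-\xi$ and $\xi'^y-\xi'$ are null, and $\xi^y\xi'^y\equiv\xi\xi'$. The map therefore sends $Q_0$ and $N_0$ to their own classes. Applying it to~\eqref{eq:ozawa} gives:
\[
Q_0\equiv\varepsilon_0N_0+\sum_i(\zeta_i^{y_i})^2 .
\]
Each $\zeta_i^{y_i}$ has local support. Together with~\eqref{eq:N}, this shows that $2\varepsilon N\ll Q_0+K\Pi$ for $\varepsilon:=\varepsilon_0/(4C_0)$ and some $K>0$.

\emph{Step 4: the metric.}
On the new cells of $L_e$ use the inner product of $\F(e)$ multiplied by the following weights, where $0<\eta<1$. If $y$ has depth $k\geq1$ in $T_e$, give the vertex $(i,y)$ weight $\eta^{2k}/K$, and give the edge to its parent in $\{i\}\times T_e$ weight $\eta^k$. Give all other new edges weight $\eta^{k_0}$, with $k_0$ larger than every depth, and give the remaining new cells weight $K$.

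A new vertex then contributes $K\|c_{\mathrm{parent\ edge}}+O(\eta)\|^2$ to $\|\delta^*c\|^2$. At an old vertex the new edges enter with coefficients $O(\eta)$. So the expression $Q_\eta$ for $\|\delta c\|^2+\|\delta^*c\|^2$ tends to $Q_0+K\Pi$ as $\eta\to0$, within the finite-dimensional span of the monomials on equal or adjacent edges. By~\eqref{eq:unit}, $\varepsilon N\ll Q_\eta$ for small $\eta$. All edge weights are at most $1$, so the new squared norm satisfies $\|c\|^2\ll N$. Evaluating on lifted cochains gives~\eqref{eq:sos}.
\end{proof}

\section{From Sums of Squares to Curvature}\label{sec:fold}

This section produces positive curvature on a sheaf that contains $\F$ as a direct summand.

\begin{proposition}[Folding]\label{prop:fold}
There are connected complexes $X\subseteq Z\subseteq Y$, with $\pi_1(X)\to\pi_1(Z)$ an isomorphism, and a nondegenerate simplicial retraction $\varphi:Y\to Z$, such that $\varphi_*\varphi^*\F$ is positive.
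\end{proposition}

\subsection{A simplex of curvature zero}\label{sec:flat}

For $n\geq2$, let $0=h_0<h_1<\dots<h_n=1$ maximize $\sum_{i<j}\log(h_j-h_i)$. By strict concavity the maximizer is unique, so $h_{n-j}=1-h_j$. It satisfies:
\begin{equation}\label{eq:stieltjes}
\sum_{j\neq i}\frac1{h_i-h_j}=0\quad(0<i<n),\qquad \sum_{j>0}\frac1{h_j}=\Phi:=\binom{n+1}2 .
\end{equation}
The first identity is stationarity. The second follows from it, from symmetry, and from $\sum_i\sum_{j\neq i}h_i/(h_i-h_j)=\Phi$.

Put $\ell_{ij}:=|h_i-h_j|$. For a function $x$ on the unoriented edges of the simplex $\{0,\dots,n\}$, define symmetric matrices $D$ and $U$ by:
\[
x^\top Dx=\sum_{0<i<n}\Bigl(\sum_{j\neq i}\frac{x_{ij}}{h_i-h_j}\Bigr)^2,\qquad
x^\top Ux=\sum_{i<j<k}\Bigl(\frac{\ell_{ij}x_{ij}+\ell_{jk}x_{jk}-\ell_{ik}x_{ik}}{\ell_{ij}\ell_{jk}}\Bigr)^2 .
\]
A \emph{corner} is a pair of distinct edges with a common vertex. It is \emph{interior} if that vertex is neither $0$ nor $n$. The off-diagonal entries of $D$ and $U$ vanish except at corners.

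\begin{lemma}[Flat simplex]\label{lem:flat}
We have $D\mathbf1=U\mathbf1=0$ and $DU=0$. At an interior corner the entries of $D$ and $U$ are nonzero with opposite signs. At any other corner that of $D$ is zero and that of $U$ is negative. There is $t_*\in(0,1)$ such that $D+tU$ is strictly negative at every corner whenever $t_*<t<1$.
\end{lemma}
\begin{proof}
The constant vector is killed by~\eqref{eq:stieltjes} and by $\ell_{ij}+\ell_{jk}=\ell_{ik}$. The linear form of the vertex $i$ in $D$ has coefficient $(\mathbf1_i(k)-\mathbf1_i(j))/\ell_{jk}$ on the edge $j<k$. It is therefore orthogonal to each linear form in $U$, and $DU=0$.

For $i<j<k$ put $a=\ell_{ij}$, $b=\ell_{jk}$ and $c=a+b$. The entries of $D+tU$ at the corners $i$, $j$ and $k$ of this triangle are:
\[
\frac1{ac}\Bigl(1-t\frac{c^2}{b^2}\Bigr),\qquad \frac{t-1}{ab},\qquad \frac1{bc}\Bigl(1-t\frac{c^2}{a^2}\Bigr),
\]
except that the term without $t$ is absent at the vertices $0$ and $n$. Take for $t_*$ the largest value of $\max(a,b)^2/c^2$.
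\end{proof}

For these values of $t$, the matrix $D+tU$ is the Laplacian of a connected weighted graph on the set of edges. In particular its Forman term is zero.

\subsection{Overlapping the simplices}

Take $X_1$, $p$, $H$ and $\varepsilon$ from Proposition~\ref{prop:local}. For each vertex $u$ of $X_1$ take a set $V(u)$ of $r$ new vertices placed at $p(u)$, with $r$ to be fixed below. For each oriented edge $e=uv$ of $X_1$, let $M(e)$ consist of the vertices of $X_1$, other than $u$ and $v$, placed within distance $4$ of $p(u)$. Enlarge $M(e)$ by new vertices placed at $p(u)$, so that all these sets have the same size $b$, independent of $r$. Define:
\[
\sigma_e:=\{u\}\cup V(u)\cup M(e)\cup V(v)\cup\{v\},
\]
and number its elements $0,\dots,n$ in this order, where $n=2r+b+1$.

Let $Z$ be the complex on all these vertices whose simplices are the sets placed with diameter at most $8$. It contains $X_1$ and every $\sigma_e$. It is a tame extension of $X_1$, as the following order shows; edges already present are skipped.
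\begin{enumerate}
\item Add the edges between vertices of $X$ by increasing distance, each with a triangle through an intermediate vertex of a geodesic.
\item Treat the other vertices $y$ one at a time. Begin with those of $X_1$, ordered so that each has an earlier neighbour $y'$ in $X_1$, and add the edge $y\,p(y)$ with the triangle $y\,p(y)\,y'$. For $y\notin X_1$, add instead the vertex $y$ with the edge $y\,p(y)$. In both cases, then add each edge from $y$ to an earlier vertex $z$ with the triangle $y\,z\,p(y)$.
\item Add the remaining simplices.
\end{enumerate}
In particular $\pi_1(X)\to\pi_1(Z)$ is onto. It is also injective. Sending each edge to a geodesic between its placed endpoints defines a retraction of the $2$-skeleta, because the boundary of a triangle goes to a loop of length at most $24$.

Let $Y_0$ be obtained from $X_1$ by gluing a separate copy of the simplex $\sigma_e$ along each edge $e$. Let $Y:=Y_0\cup_{X_1}Z$, and let $\varphi:Y\to Z$ be the identity on $Z$ and send each copy to its original. The sheaf $\varphi_*\varphi^*\F$ has the subsheaf $\F_{Z\setminus X_1}$, which is positive by Lemma~\ref{lem:tame}. It therefore suffices to prove that the quotient $\G:=\varphi_*\bigl((\varphi^*\F)_{Y_0}\bigr)$ is positive.

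\textbf{A first metric.}
Let the \emph{labels} $\alpha,\beta$ run over the orthonormal basis vectors of the edge stalks of $X_1$, so that $H=(H_{\alpha\beta})$. If $\alpha$ belongs to the stalk of $e$, put $\sigma_\alpha:=\sigma_e$. For an edge $f$ of $Z$, say that $\alpha$ \emph{lies on} $f$ if $f\subseteq\sigma_\alpha$. The stalk $\G(f)$ has one coordinate $(f,\alpha)$ for each label lying on $f$.

Keep the metric on the edges and triangles of $X_1$, and multiply it by $\Phi^2$ on the vertices of $X_1$. On the copy of $\sigma_e$ identify all stalks with $\F(e)$. On its new cells declare the labels orthogonal, giving $\alpha$ the squared length:
\[
(Ks_\alpha)^{-1}\ \text{on a vertex},\qquad \ell_{ij}^{-2}\ \text{on the edge }ij,\qquad Kt_\alpha(\ell_{ij}\ell_{jk})^{-2}\ \text{on the triangle }i<j<k .
\]
Here $K$ is large, and the parameters are \emph{admissible}: $s_\alpha>0$ and $t_*<t_\alpha/s_\alpha<1$. The orthonormal coordinates are $x^\alpha_{ij}=c^\alpha_{ij}/\ell_{ij}$ for $i<j$, and in them:
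\[
\delta\delta^*=K\mathbf D+W^\downarrow,\qquad \delta^*\delta=K\mathbf U+W^\uparrow,\qquad
\mathbf D:=\bigoplus_\alpha s_\alpha D,\quad \mathbf U:=\bigoplus_\alpha t_\alpha U .
\]
The terms $W^\uparrow$ and $W^\downarrow$ come from the triangles and vertices of $X_1$, and do not depend on $K$, $s_\alpha$ or $t_\alpha$. The form $W^\uparrow$ is the form $\|\delta c\|^2$ of $X_1$, with $c_\alpha$ replaced by $x^\alpha_{0n}$. The form $W^\downarrow$ is the form $\sum_u\|(\delta^*c)_u\|^2$ of $X_1$, where in the term of $u$ the variable $c_\alpha$ is replaced by:
\[
\sum_{j>0}\theta_jx^\alpha_{0j}\quad\text{or}\quad\sum_{j>0}\theta_jx^\alpha_{n-j,n},\qquad \theta_j:=\frac1{\Phi h_j},
\]
according as $u$ is the first or the last vertex of $\sigma_\alpha$. Since $\sum_j\theta_j=1$, the matrix $W:=W^\downarrow+W^\uparrow$ satisfies:
\begin{equation}\label{eq:total}
\sum_{f,f'}W_{(f,\alpha),(f',\beta)}=H_{\alpha\beta}.
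\end{equation}

\textbf{Stray entries.}
Call the position $(f,\alpha),(f',\beta)$ \emph{stray} if $\alpha$ does not lie on $f'$ and $\beta$ does not lie on $f$. Let $S$ be the part of $W$ in stray positions, and let $\mu$ be the sum of the absolute values of its entries.

The matrix $W^\uparrow$ has no stray entries, since $\sigma_e$ contains every triangle of $X_1$ through $e$. In the term of $u$ in $W^\downarrow$, all labels that occur lie on all edges from $u$ to $V(u)$. Hence $\mu\leq C(\sum_{j>r}\theta_j)^2$, with $C$ independent of $r$. The $\theta_j$ decrease, so $\theta_j\leq1/j$, and $h_j\geq1/2$ for $j>r+b$. Therefore:
\[
\sum_{j>r}\theta_j\leq\frac br+\frac{2(r+1)}\Phi\longrightarrow0\qquad(r\to\infty).
\]
We fix $r$ so large that $2\mu<\varepsilon$.

\subsection{Moving curvature between edges}

Let $\Lambda=(\Lambda_f)$ consist of a symmetric matrix on each stalk $\G(f)$. Replacing $\delta_0$ by $e^{\Lambda/K}\delta_0$ and $\delta_1$ by $\delta_1e^{-\Lambda/K}$ amounts to a change of metric on the edge stalks of $\G$. The Laplacian becomes:
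\begin{equation}\label{eq:HK}
K(\mathbf D+\mathbf U)+E+O(1/K),\qquad E:=W+\Lambda J+J\Lambda,\qquad J:=\mathbf D-\mathbf U .
\end{equation}
We compute its curvature with the following expansion.

\begin{lemma}[Expansion of the absolute value]\label{lem:abs}
Let $P=P_0\oplus0$ be a rectangular matrix, with $P_0$ diagonal and positive definite, and let $w_\alpha$ be the diagonal entries of $|P|$. If $A_K=-KP+E+o(1)$ as $K\to\infty$, then $|A_K|-K|P|$ converges to a matrix $M$. Its lower right block is $|E_{22}|$, where $E_{22}$ is the lower right block of $E$. Its other entries are:
\[
M_{\alpha\beta}=-\frac{w_\beta E_{\alpha\beta}+w_\alpha E_{\beta\alpha}}{w_\alpha+w_\beta},
\]
terms with coefficient zero being omitted.
\end{lemma}
The proof is in Appendix~\ref{sec:proofs}.

For $f\neq f'$, let $-w_\alpha$ and $J_\alpha$ be the entries of $\mathbf D+\mathbf U$ and of $J$ at $(f,\alpha),(f',\alpha)$. Both are taken to be zero unless $\alpha$ lies on both edges. By Lemma~\ref{lem:flat}, $w_\alpha>0$ if $f,f'$ form a corner of $\sigma_\alpha$, and $w_\alpha=J_\alpha=0$ otherwise.

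The rows of $\mathbf D+\mathbf U$ sum to zero, so the terms of order $K$ cancel in the curvature of~\eqref{eq:HK}. Blocks between disjoint edges vanish. Between adjacent edges, the lower right block in Lemma~\ref{lem:abs} consists of the stray positions, where $\Lambda J+J\Lambda$ is zero. As $K\to\infty$, the curvature of $f$ therefore converges to the matrix $R_f(\Lambda)$ given by:
\begin{equation}\label{eq:limit}
R_f(\Lambda)_{\alpha\beta}=(E_{ff})_{\alpha\beta}
+\sum_{\substack{f'\neq f\\ w_\alpha+w_\beta>0}}\frac{w_\beta(E_{ff'})_{\alpha\beta}+w_\alpha(E_{ff'})_{\beta\alpha}}{w_\alpha+w_\beta}
-\sum_{f'\neq f}|S_{ff'}|_{\alpha\beta}.
\end{equation}
To add matrices belonging to different edges, we extend them by zero to the set of all labels.

\begin{lemma}[Total curvature]\label{lem:total}
There are symmetric matrices $T_f$ on the stalks $\G(f)$, with operator norms satisfying $\sum_f\|T_f\|\leq2\mu$, such that $\sum_fR_f(0)=H-\sum_fT_f$.
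\end{lemma}
\begin{proof}
Sum~\eqref{eq:limit} over $f$, with $E=W$. Consider a nonzero entry $W_{(f,\alpha),(f',\beta)}$ with $f\neq f'$ which is not stray. It occurs with coefficient $w_\beta/(w_\alpha+w_\beta)$ at $f$ and, by symmetry of $W$, with coefficient $w_\alpha/(w_\alpha+w_\beta)$ at $f'$. It is thus counted exactly once. By~\eqref{eq:total}:
\[
H-\sum_fR_f(0)=\sum_{f\neq f'}S_{ff'}+\sum_{f\neq f'}|S_{ff'}| .
\]
Assign $|S_{ff'}|$ to $T_f$. A nonzero stray entry comes from a vertex $u$ of $X_1$. Assign it, with its transpose, to an edge from $u$ to $V(u)$, on which both its labels lie. Each of the two sums contributes at most $\mu$ to the total norm.
\end{proof}

For a function $z$ on the edges of $\sigma_\alpha\cap\sigma_\beta$, define the symmetric operator:
\begin{equation}\label{eq:L}
(\mathcal L_{\alpha\beta}z)(f):=\sum_{f'}\frac{w_\beta J_\alpha+w_\alpha J_\beta}{w_\alpha+w_\beta}\bigl(z(f')-z(f)\bigr),
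\end{equation}
where $f'$ runs over the edges of $\sigma_\alpha\cap\sigma_\beta$ forming a corner with $f$.

\begin{lemma}[Effect of the change of metric]\label{lem:move}
With $z(f):=(\Lambda_f)_{\alpha\beta}$, we have $R_f(\Lambda)_{\alpha\beta}=R_f(0)_{\alpha\beta}+(\mathcal L_{\alpha\beta}z)(f)$.
\end{lemma}
\begin{proof}
The rows of $J$ sum to zero, so $\Lambda$ adds $-z(f)\sum_{f'\neq f}(J_\alpha+J_\beta)$ to $(E_{ff})_{\alpha\beta}$. It adds $z(f)J_\beta+J_\alpha z(f')$ to $(E_{ff'})_{\alpha\beta}$, and $z(f)J_\alpha+J_\beta z(f')$ to $(E_{ff'})_{\beta\alpha}$. Substitute these in~\eqref{eq:limit}. If only one of $w_\alpha,w_\beta$ is positive, the contributions of $f'$ cancel. If both are positive, they add up to the term of $f'$ in~\eqref{eq:L}.
\end{proof}

The coefficients in~\eqref{eq:L} can have either sign, so connectivity alone does not determine the kernel.

\begin{lemma}[Generic parameters]\label{lem:generic}
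There are admissible parameters such that, for all $\alpha,\beta$, the kernel of $\mathcal L_{\alpha\beta}$ consists of the constant functions.
\end{lemma}
The proof is in Appendix~\ref{sec:proofs}.

\begin{proof}[Proof of Proposition~\ref{prop:fold}]
Fix parameters as in Lemma~\ref{lem:generic}. For each $\xi_i$ in~\eqref{eq:sos}, choose an edge $f_i$ in its support. This support is local, so by the definition of $M(e)$ every label occurring in $\xi_i$ lies on $f_i$.

Since $\sum_f\|T_f\|<\varepsilon$, we can choose numbers $\varepsilon_{f,\alpha}>\|T_f\|$, for $\alpha$ lying on $f$, with $\sum_f\varepsilon_{f,\alpha}=\varepsilon$ for each $\alpha$. Set:
\[
R_f^*:=\operatorname{diag}(\varepsilon_{f,\alpha})_\alpha-T_f+\sum_{i:\,f_i=f}\xi_i\xi_i^\top\;\succ\;0 .
\]
By~\eqref{eq:sos} and Lemma~\ref{lem:total}, $\sum_fR_f^*=\sum_fR_f(0)$. So for each pair of labels, the function $f\mapsto(R_f^*-R_f(0))_{\alpha\beta}$ on the edges of $\sigma_\alpha\cap\sigma_\beta$ has sum zero. It therefore lies in the range of $\mathcal L_{\alpha\beta}=\mathcal L_{\beta\alpha}$.

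Solving one linear system for each unordered pair gives, by Lemma~\ref{lem:move}, a symmetric $\Lambda$ with $R_f(\Lambda)=R_f^*$ for every $f$. With this $\Lambda$ fixed, $\Ric_\G\succ0$ for all large $K$.
\end{proof}

\section{Restoring Invertibility}\label{sec:unfold}

The sheaf just constructed has stalks of varying dimension. We obtain its additional dimensions from further copies of $\F$.

\begin{proposition}[Unfolding]\label{prop:unfold}
Let $\varphi:Y\to Z$ be a nondegenerate simplicial retraction of connected complexes, and let $\F$ be a local system on $Z$ with $\varphi_*\varphi^*\F$ positive. Then some $\F^{\oplus m}$ is positive on a complex homotopy equivalent to $Z$.
\end{proposition}

\begin{proof}
The diagonal map $\F\to\varphi_*\varphi^*\F$ is split by restriction to the subcomplex $Z\subseteq Y$. Hence $\varphi_*\varphi^*\F\cong\F\oplus\mathcal A$, where $\mathcal A:=\varphi_*\bigl((\varphi^*\F)_{Y\setminus Z}\bigr)$.

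As $Y$ is connected, it is built from $Z$ in steps $t=1,\dots,k$, each adding either a vertex with an edge containing it or one simplex of positive dimension. Let $S_t$ be the image in $Z$ of the set added at step $t$, and let $\tau_t$ be its smallest simplex. We obtain a filtration $\mathcal A=\mathcal A_1\supseteq\dots\supseteq\mathcal A_{k+1}=0$ with $\mathcal A_t/\mathcal A_{t+1}\cong\F_{S_t}$.

Put $m:=k+1$. Let $Z^+$ be the complex whose simplices are the nonempty subsets of $\sigma\times\{0,i\}$, for $\sigma\in Z$ and $1\leq i\leq m$. It contains the layers $Z_i:=Z\times\{i\}$ and deformation retracts onto $Z_0$. Pull $\F$ back to $Z^+$. Write $\st(\tau)$ for the set of simplices of $Z^+$ containing $\tau$, and set $\mathcal P_{t,i}:=\F_{\st(\tau_t\times\{i\})}$.

\emph{For $1\leq i\leq m$, the sheaf $\F_{Z_i}\oplus\bigoplus_t\mathcal P_{t,i}$ is positive.}
Identify $Z$ with $Z_i$. Since $\F$ is a local system, any linear map out of the stalk of $\mathcal P_{t,i}$ at $\tau_t$ extends uniquely to a morphism of sheaves. So the surjection $\mathcal P_{t,i}\to\F_{S_t}$ lifts to $\mathcal A_t$. The sum of these lifts respects the filtrations and is onto on each quotient. It is therefore a surjection $\bigoplus_t\mathcal P_{t,i}\to\mathcal A$, whose kernel is filtered with quotients $\F_{\st(\tau_t)\setminus S_t}$.

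Such a quotient has no edge stalks unless $\tau_t$ is a vertex $(z,i)$. In that case the link of $\tau_t$ is a cone with apex $(z,0)$, hence connected. The closed star is then a tame extension of the union of the link and $S_t$, and Lemma~\ref{lem:tame} applies. So the kernel is positive. Since $\F_{Z_i}\oplus\mathcal A$ is positive, the claim follows from Lemma~\ref{lem:degen}.

\emph{Filtering the copies of $\F$.}
For $1\leq j\leq m$ put:
\[
O_j:=\bigcup_{t=1}^k\st(\tau_t\times\{j+t\}),
\]
with $j+t$ reduced modulo $m$ into $\{1,\dots,m\}$. No simplex meets two layers with positive index, so these stars are disjoint from each other and from $Z_j$.

The complex $Z^+\setminus O_j$ is a tame extension of $Z_j$. To see this, add its vertices one at a time, each with all simplices joining it to earlier vertices, beginning with layer $0$. A vertex $(z,0)$ is attached along a cone with apex $(z,j)$. A later vertex $(z,i)$ is attached along a cone with apex $(z,0)$, because membership in $O_j$ does not depend on the vertices in layer $0$.

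Filter the $j$-th copy of $\F$ by $\F_{O_j}\subseteq\F_{Z^+\setminus Z_j}\subseteq\F$. The three quotients are $\bigoplus_t\mathcal P_{t,j+t}$, a sheaf that is positive by Lemma~\ref{lem:tame}, and $\F_{Z_j}$. As $j$ varies, every $\mathcal P_{t,i}$ occurs exactly once. The sum of all the quotients is thus a positive sheaf plus $\bigoplus_i\bigl(\F_{Z_i}\oplus\bigoplus_t\mathcal P_{t,i}\bigr)$, which is positive by the claim. Lemma~\ref{lem:degen} shows that $\F^{\oplus m}$ is positive.
\end{proof}

\begin{proposition}[Passing to manifolds]\label{prop:manifold}
Let $X$ be a connected complex of dimension at most $2$, and let $M$ be a closed connected PL manifold of dimension $n\geq5$. Every isomorphism $\pi_1(X)\to\pi_1(M)$ is induced by an inclusion of $X$ into a triangulation of $M$ that is a tame extension of $X$.
\end{proposition}
The proof is in Appendix~\ref{sec:proofs}.

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
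Propositions~\ref{prop:fold} and~\ref{prop:unfold} show that (a) implies (b). Given (b), apply Proposition~\ref{prop:manifold} to the $2$-skeleton $X$ of the complex, and extend $\F$ to a local system on the resulting triangulation $T$. Its subsheaf $\F_{T\setminus X}$ is positive by Lemma~\ref{lem:tame}, and its quotient $\F_X$ is positive by assumption. Lemma~\ref{lem:degen} gives (c).
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Up to multiplicity and the choice of the complex, positive sheaf curvature is equivalent to the vanishing of the first cohomology under all orthogonal twists. For matrix-weighted complexes, property (T) takes the place that finiteness has in Myers' theorem.

We have not estimated the multiplicity $m$, and we do not know whether $2\times2$ weights suffice for every finitely presented Kazhdan group. The weights we construct are very anisotropic, and it would be useful to know how much anisotropy an infinite fundamental group requires. We also leave open the statement for manifolds of dimensions $3$ and $4$, and the analogue for the Forman terms in higher degrees.

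\appendix
\section{Additional Proofs}\label{sec:proofs}

\textbf{Lemma~\ref{lem:abs} (Expansion of the absolute value).} If $A_K=-KP+E+o(1)$, then $|A_K|-K|P|\to M$, where $M_{22}=|E_{22}|$ and $(w_\alpha+w_\beta)M_{\alpha\beta}=-w_\beta E_{\alpha\beta}-w_\alpha E_{\beta\alpha}$.

\begin{proof}
Define skew-symmetric matrices $\Omega$ on the rows and $\Omega'$ on the columns by:
\[
\Omega_{21}=E_{21}P_0^{-1},\qquad \Omega'_{12}=-P_0^{-1}E_{12},\qquad (\Omega'_{11})_{\alpha\beta}=\frac{E_{\beta\alpha}-E_{\alpha\beta}}{w_\alpha+w_\beta},
\]
their other diagonal blocks being zero. Then $E-\Omega P+P\Omega'=B\oplus E_{22}$ with $B$ symmetric, and:
\[
e^{\Omega/K}A_Ke^{-\Omega'/K}=(B-KP_0)\oplus E_{22}+o(1).
\]
The map $A\mapsto|A|$ is $\sqrt2$-Lipschitz in the Frobenius norm~\cite{AY}, and $KP_0-B\succ0$ for large $K$. Hence:
\begin{align*}
|A_K|&=e^{-\Omega/K}\bigl((KP_0-B)\oplus|E_{22}|\bigr)e^{\Omega/K}+o(1)\\
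&=K|P|+\bigl((-B)\oplus|E_{22}|\bigr)+|P|\Omega-\Omega|P|+o(1).
\end{align*}
This proves convergence and identifies $M_{22}$. Comparing the terms of order $K$ in $|A_K|^2=A_KA_K^\top$ gives $|P|M+M|P|=-EP^\top-PE^\top$, which is the formula for the other entries.
\end{proof}

\textbf{Lemma~\ref{lem:generic} (Generic parameters).} For some admissible parameters, every $\mathcal L_{\alpha\beta}$ has only constants in its kernel.

\begin{proof}
We have $\mathcal L_{\alpha\alpha}=s_\alpha D-t_\alpha U$. As $DU=0$, its kernel is $\ker D\cap\ker U$, which consists of constants by Lemma~\ref{lem:flat}.

Let $\alpha\neq\beta$. We may assume that $\tau:=\sigma_\alpha\cap\sigma_\beta$ has at least three vertices, since otherwise it has at most one edge. The determinant of $\mathcal L_{\alpha\beta}$ on functions of sum zero is a rational function of $(s_\alpha,t_\alpha,s_\beta,t_\beta)$. The admissible set is open and there are finitely many pairs, so it suffices to show that this function is not identically zero.

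At a corner of $\tau$, let $d,u$ be the entries of $D,U$ in the numbering of $\sigma_\alpha$, and $d',u'$ those in the numbering of $\sigma_\beta$. The coefficient in~\eqref{eq:L} is:
\[
\frac{2(s_\alpha s_\beta\,dd'-t_\alpha t_\beta\,uu')}{s_\alpha d+t_\alpha u+s_\beta d'+t_\beta u'} .
\]
Take $(s_\alpha,t_\alpha)=(1,t)$ and $(s_\beta,t_\beta)=(\lambda,\lambda t_0)$, with $t,t_0\in(t_*,1)$. As $\lambda\to0$, the operator $\mathcal L_{\alpha\beta}/(2\lambda)$ tends to an operator $\mathcal L_t$ of the same form, with coefficients:
\[
\gamma_t=\frac{dd'-tt_0uu'}{d+tu},\qquad \frac{\partial\gamma_t}{\partial t}=-\frac{du\,(d'+t_0u')}{(d+tu)^2}.
\]
It is enough to find $t$ for which $\ker\mathcal L_t$ consists of constants. By Lemma~\ref{lem:flat}, the derivative is strictly negative at the corners that are interior for $\sigma_\alpha$. At the other corners it is zero, and $\gamma_t=-t_0u'\neq0$.

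Choose $t$ at which $\mathcal L_t$ has maximal rank. The rank is constant near $t$, so any $z\in\ker\mathcal L_t$ extends to a differentiable family of kernel vectors. Differentiating gives $z^\top(\partial_t\mathcal L_t)z=0$. Hence $z(f)=z(f')$ at every interior corner.

Interior corners connect all edges of $\tau$, except for the edge $e$ joining the two extreme vertices of $\sigma_\alpha$, if $e\subseteq\tau$. After subtracting a constant, $z$ therefore vanishes off $e$. If $e\subseteq\tau$, evaluate $\mathcal L_tz=0$ at an edge adjacent to $e$. This gives $t_0u'z(e)=0$, so $z=0$.
\end{proof}

\textbf{Proposition~\ref{prop:manifold} (Passing to manifolds).} If $\dim X\leq2$ and $n=\dim M\geq5$, every isomorphism $\pi_1(X)\to\pi_1(M)$ is realized by a triangulation of $M$ that is a tame extension of $X$.

\begin{proof}
We use standard facts on subdivisions, general position and regular neighbourhoods~\cite{Hudson}. To \emph{derive} a triangulation modulo a subcomplex means to subdivide stellarly every simplex outside the subcomplex, in order of decreasing dimension. This makes the subcomplex full.

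\emph{Step 1: $X$ as a subcomplex.}
This step follows~\cite{AP}. By general position the isomorphism is induced by a PL embedding. Some triangulation of $M$ contains a subdivision of $X$. That subdivision is refined by an iterated stellar subdivision of $X$, and the refinement extends to $M$. We undo the stellar moves one at a time.

Let $X'$ be the current subcomplex, and let its last move have inserted a vertex $a$ in a simplex with a vertex $v$. Contracting $a$ to $v$ undoes the move, and $\operatorname{lk}(a)\cap\operatorname{lk}(v)=\operatorname{lk}(av)$ in $X'$. Derive the ambient triangulation twice modulo $X'$. The same link condition then holds in $M$. For simplices of $X'$ this follows from fullness. For any other simplex in both links, the smallest simplex in its chain of barycentres contains $a$ and $v$, and meets $X'$ in a face.

Contracting an edge that satisfies the link condition preserves the PL type of a closed PL manifold~\cite[Theorem 1.4]{Nevo}. The contraction only replaces the ball formed by the two closed stars with a cone on its boundary, so it also preserves the homotopy class of the embedding. At the end, $X$ itself is a subcomplex.

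\emph{Step 2: the complement.}
Subdivide, leaving $X$ unchanged, so that $X$ is full and the subcomplex $C$ spanned by the other vertices is the closed complement of a regular neighbourhood of $X$. As $X$ has codimension at least $3$, both $C$ and $\partial C$ are connected and their fundamental groups map isomorphically to $\pi_1(M)$.

An $n$-dimensional cobordism that is $r$-connected relative to one end, with $r\leq n-4$, has a handle decomposition on that end with no handles of index at most $r$~\cite{Wall}. Apply this to $(C,\partial C)$ with $r=1$. The dual decomposition has indices at most $n-2$, so a subdivision of $C$ collapses simplicially to a subcomplex of dimension at most $n-2$. Every simplex of $M$ is the join of a simplex of $X$ and one of $C$, either possibly empty. So this subdivision extends to $M$ without changing $X$.

\emph{Step 3: the order of the vertices.}
Derive once more modulo $X$. We add the barycentres $\hat\sigma$ to $X$ one at a time, and check that each is attached along a nonempty connected subcomplex.
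\begin{enumerate}
\item First take the simplices meeting both $X$ and $C$, by decreasing dimension. The attaching complex is a join with the nonempty simplex $\sigma\cap X$.
\item Next follow the collapse of $C$. When a free face $\sigma$ of $\tau$ is removed, add $\hat\sigma$ and then $\hat\tau$. The first is attached along the derived link of $\sigma$ with one vertex deleted, which is a ball. The second is attached along a cone with apex $\hat\sigma$.
\item Finally take the remaining simplices, by decreasing dimension. Each barycentre is attached along the derived link of its simplex, a sphere of dimension at least $1$.
\end{enumerate}
Each attachment is a tame extension, which completes the proof.
\end{proof}

\end{document}
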